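# The limits of decomposition in intrinsic complexity of uniform learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In uniform learning, a class of recursive functions is decomposed into pieces, and the learner receives a description of a piece containing the target function. Zilles showed that every class has a decomposition which is incomplete with respect to intrinsic complexity. We determine how far this result can be strengthened, by asking to which learnable classes a decomposition can be reduced.

A uniform learning problem reduces to an incomplete class if and only if it is incomplete and the union of its pieces is learnable. For the functions of finite support, $k+1$ pieces permit reductions which $k$ pieces do not. However, whenever a decomposition of a learnable class $C$ reduces to a learnable class $E$, a suitable oracle reduces $C$ itself to $E$. We characterise the oracles which always suffice. Below the halting problem, they are exactly the non-recursive ones if $E$ ranges over the classes learnable with boundedly many mind changes, the non-low$_2$ ones if $C$ ranges over the r.e. classes, and the high ones in general.

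These results concern *UniEx*-reducibility. For its strong variant no such lower bounds hold, and that variant turns out not to be transitive.

*Key words:* inductive inference, uniform learning, intrinsic complexity, Turing degrees

## 1 Introduction

A class of recursive functions is *learnable in the limit*, see Gold [5], if one machine, reading the values of any member of the class, converges to a program for that member. Freivalds et al. [4] compare such classes by reductions, which translate target functions forwards and hypotheses backwards. Jain et al. [8] proved that a learnable class is complete for these reductions exactly if it contains a non-empty r.e. subclass without isolated points.

Zilles [11] extended this theory to *uniform learning*. Here a class is divided into pieces, and the learner is told a description of the relevant piece. She characterised the complete problems and proved that every class has an incomplete decomposition. Her interpretation is that well-chosen descriptions can make a hardest problem easier.

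The decomposition in her proof is incomplete because its descriptions are hard to generate, which makes it a poor *target* for reductions. An easier problem should also be a better *source*: it should reduce to classes to which the undivided class does not reduce. This suggests three questions.

- Which decompositions reduce to an incomplete class?
- Does the gain depend on the number of pieces?
- How much computational power does a reduction need in order to do without the descriptions?

Theorem 12 answers the first question. Every incomplete decomposition of a learnable class reduces to an incomplete class, and no decomposition of an unlearnable class does. Theorem 14 shows that, for the class of functions of finite support, each additional piece helps.

The main result, Theorem 16, answers the third question. Although descriptions may be chosen non-effectively, the halting problem can always replace them in a reduction between learnable classes. In three settings we determine exactly which oracles can do so. Below the halting problem, the answers are the non-recursive, the non-low$_2$, and the high oracles (Corollary 18).

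Besides [11], the closest work on splitting learnable classes is that of Jain and Stephan [9]. They split language classes by recursive classifiers and compare the halves, without supplying descriptions to the reduction. Our lower bound adapts the locking sequences of L. and M. Blum [1]. Escape functions were used to find isolated paths in trees by Csima et al. [3], see also Conidis [2], and our oracle constructions draw on that method. Hyperimmune and non-low$_2$ degrees appear in a similar contrast in work on omitting types by Hirschfeldt et al. [7]. The uniform escape property and its connection with the jump are due to Harris [6].

## 2 Preliminaries

### 2.1 Notations

$\mathcal R$ is the set of total recursive functions, $\tau$ is an acceptable numbering, $K$ is the halting set, and $\Phi^A_e$ is the $e$-th partial $A$-recursive function. *Segments*, i.e. finite tuples of numbers, are identified with code numbers. The empty segment has code $0$, and proper extensions have larger codes. For segments, $\subseteq$ means extension, while $\le$ and "least" refer to codes. We write $f[n]=(f(0),\dots,f(n))$, and $f=_n g$ if $f[n]=g[n]$.

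A class is *r.e.* if it equals $\{\psi_i\mid i\in\mathbb N\}$ for a total recursive numbering $\psi$. It is *dense* if it is non-empty and, for each member $f$ and each $n$, has a member $g\ne f$ with $g=_n f$. The class $C_{\rm zero}$ of all functions $\alpha0^\infty$ is r.e. and dense. As finite objects, its members are represented by the shortest such $\alpha$.

Fix a bijective recursive pairing with $\langle0,0\rangle=0$, and let $(f\oplus w)(u)=\langle f(u),w(u)\rangle$. We call $f$ the *base* of $f\oplus w$.

### 2.2 Learning problems and reductions

A sequence is *admissible* for $f$ if it converges to a $\tau$-program for $f$. A learner $M$, always assumed total recursive, *identifies* $f$ if $(M(f[n]))_n$ is admissible for $f$. It *changes its mind* at time $u\ge1$ if $M(f[u])\ne M(f[u-1])$. *Ex* is the collection of classes identified by a single learner.

**Definition 1** (cf. [4]) For $C,E\in Ex$ write $C\preceq^A E$ if there are $A$-recursive operators $\Theta,\Xi$ such that, for each $f\in C$, we have $\Theta(f)\in E$ and $\Xi$ maps all sequences admissible for $\Theta(f)$ to sequences admissible for $f$. For $A=\emptyset$ this is *Ex-reducibility*.

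The existence of $\Xi$ forces $\Theta$ to be injective on $C$.

Let $\varphi^0,\varphi^1,\dots$ be an acceptable numbering of the two-place partial-recursive functions. The *recursive core* described by $d$ is $\mathcal R_d=\{\varphi^d_i\mid i\in\mathbb N\}\cap\mathcal R$. The next definition treats classes and sets of descriptions together.

**Definition 2** A *problem* is a set $P\subseteq\mathbb N\times\mathcal R$. Its *union* $U(P)$ is its projection to $\mathcal R$. It is *learnable* if there are uniformly recursive learners $M_d$ such that $M_d$ identifies $f$ for all $(d,f)\in P$. The *names* of $(d,f)$ are the pairs $(\sigma d^\infty,f)$, where $\sigma$ is any segment.

Write $P\preceq Q$ if there are recursive operators $\Theta,\Xi$ with the following property. $\Theta$ maps each name of each $(d,f)\in P$ to a name of some $(d',g)\in Q$, and $\Xi$ maps all sequences admissible for this $g$ to sequences admissible for $f$.

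We identify a description set $D$ with $\{(d,f)\mid d\in D,\ f\in\mathcal R_d\}$, and a class $E$ with $\{0\}\times E$. On description sets, learnability and $\preceq$ are the *UniEx*-learnability and *UniEx*-reducibility of [11]. On classes they are *Ex*-learnability and *Ex*-reducibility. The relation $\preceq$ is transitive. The more general notation produces no new degrees.

**Lemma 3** *For each learnable problem $P$ there is a learnable description set $D$ with $U(D)=U(P)$ such that $P\preceq D$ and $D\preceq P$, by reductions leaving the target function unchanged.*

*Proof.* By padding, choose a strictly increasing recursive $e$ such that $\varphi^{e\langle d,p\rangle}$ lists $\tau_p$ and otherwise only the empty function. Let $D$ consist of the numbers $e\langle d,\lim_nM_d(f[n])\rangle$ for $(d,f)\in P$. One reduction replaces $\delta(n)$ in a name $(\delta,f)$ by $e\langle\delta(n),M_{\delta(n)}(f[n])\rangle$. The other decodes $d$ termwise. Decoding $p$ learns $D$. □

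A learnable problem is *complete* if all learnable problems reduce to it, and *incomplete* otherwise. By Lemma 3, Zilles' characterisation applies to all learnable problems.

**Theorem 4** (Zilles [11, Theorem 22]) *A learnable problem $P$ is complete iff there are a total recursive numbering $\psi$ of a dense class and a limit-computable sequence $(d_i)_i$ with $(d_i,\psi_i)\in P$ for all $i$.*

For classes this is the criterion for *Ex*-completeness in [8], so the two notions of completeness agree.

**Definition 5** A *decomposition* of $C$ is a learnable description set with union $C$. For $C,E\in Ex$ write $C\trianglelefteq E$ if some decomposition of $C$ reduces to $E$.

Every problem with union in *Ex* is learnable. So, by Lemma 3, $C\trianglelefteq E$ holds iff $P\preceq E$ for some problem $P$ with $U(P)=C$.

## 3 A lower bound for all decompositions

A reduction must tolerate any finite sequence of false descriptions. We show that, if its target is incomplete, suitable false descriptions make it ignore the true one.

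Let $P\preceq Q$ via $\Theta,\Xi$. Let $\theta(\sigma,f)$ be the segment of the output function which $\Theta$ produces within $|\sigma|$ steps from $\sigma$ and the first $|\sigma|$ values of $f$. As usual, the simulation is arranged to be monotone in $\sigma$. Put $\theta(\sigma d^\infty,f)=\bigcup_k\theta(\sigma d^k,f)$.

For $(d,f)\in P$ this is a function in $U(Q)$, which we call an *image* of $f$. Because of $\Xi$, distinct functions have no common image.

**Definition 6** A segment $\sigma$ is *refuted at $r$* (for $f$) if it has extensions $\rho,\rho'\le r$ such that $\theta(\rho,f)$ and $\theta(\rho',f)$ are incomparable. It *locks* $f$ if it is never refuted.

If $\sigma$ locks $f$ and $(d,f)\in P$, then $\bigcup_{\rho\supseteq\sigma}\theta(\rho,f)$ equals the image $\theta(\sigma d^\infty,f)$. Thus this image can be computed without $d$.

**Lemma 7** *If $Q$ is incomplete and $f\in U(P)$, then every segment has an extension locking $f$.*

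*Proof.* Fix $d$ with $(d,f)\in P$, and suppose no extension of $\sigma$ locks $f$. For $\rho\supseteq\sigma$, let $(d_\rho,\psi_\rho)\in Q$ be the pair named by $\Theta(\rho d^\infty,f)$. Since $f$ is recursive, $\psi$ is a total recursive numbering and $d_\rho$ is limit-computable.

Given $\rho$ and $n$, choose $k$ with $\psi_\rho[n]\subseteq\theta(\rho d^k,f)$. The segment $\rho d^k$ has two extensions with incomparable outputs. They yield two different members of the numbering which extend $\psi_\rho[n]$. So the enumerated class is dense, and $Q$ is complete by Theorem 4. □

**Theorem 8** *If $P\preceq Q$, where $Q$ is incomplete and $U(Q)\in Ex$, then $U(P)\in Ex$.*

*Proof.* Let $N$ learn $U(Q)$. On input $f[n]$ proceed as follows.

- Find the least $\sigma$ not refuted at $n$.
- Let $\beta$ be the longest $\theta(\rho,f)$ with $\rho\supseteq\sigma$ and $\rho\le n$, or the empty segment if there is no such $\rho$.
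- Run $\Xi$ for $n$ steps on the sequence of hypotheses of $N$ along $\beta$. Return the last value of the segment produced, or $0$ if it is empty.

For $f\in U(P)$, Lemma 7 shows that $\sigma$ converges to the least locking segment. From then on $\beta$ grows towards an image $g$ of $f$. So our hypotheses converge to the limit of $\Xi((N(g[m]))_m)$, which is a program for $f$. □

## 4 Decompositions below incomplete classes

### 4.1 Traces

We now construct target classes which are easy to reach with a correct description, but whose locking segments are hard to find.

Fix a learner $M$ and a recursive function $H(e,s,u)$, non-decreasing in $u$. Put $h_e(s)=\sup_uH(e,s,u)$. Call $f$ *regular* if $M$ identifies $f$ and all values of $h_{f(0)}$ are finite.

**Definition 9** Let $f$ be regular and let $\delta$ be a convergent sequence. The *trace* $w$ of $(\delta,f)$ is written in phases. At time $u$, use the first applicable rule.

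(a) Suppose that $u=0$, or $M$ changes its mind on $f$ at time $u$, or the current phase was opened at time $s$ and closed at time $t$ with $H(f(0),s,u)>t$. Then *open* a new phase with *label* $\delta(u)$, and put $w(u)=\delta(u)+2$.

(b) If the current phase is open and $\delta(u)$ differs from its label, *close* the phase and put $w(u)=1$.

(c) Put $w(u)=0$.

Let $\mathcal T$ be the set of all resulting functions $f\oplus w$. For a problem $P$ whose union consists of regular functions, let $E(P)\subseteq\mathcal T$ consist of those resulting from names of pairs in $P$.

The phases and their labels can be read off from $w$.

**Lemma 10**

(1) *Each $g=f\oplus w\in\mathcal T$ has a last phase, so $w\in C_{\rm zero}$. Its opening time $s(g)$ is at least every time at which $M$ changes its mind on $f$. Either this phase stays open and has label $\lim\delta$, or it is closed at a time $t(g)\ge h_{f(0)}(s(g))$. Accordingly we call $g$ open or closed.*

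(2) *Let $S\subseteq\mathcal T$ be dense, $g\in S$, and $m\in\mathbb N$. Then some $g'\in S$ with $g'=_mg$ has a different base, on which $M$ changes its mind after time $m$.*

(3) *$E(P)\in Ex$ and $P\preceq E(P)$. If $g\in E(P)$ is open with base $f$ and last label $d$, then $(d,f)\in P$.*

*Proof. ad (1).* A phase opened after both $\delta$ and $M$ have converged is never closed or replaced. So there are finitely many phases. The other assertions follow from rules (a) and (b).

*ad (2).* First we show that the set $\mathcal T_f$ of members with a fixed base $f$ has no dense subset. Whether rule (a) applies after a closing does not depend on $\delta$. Hence a closed $v\in\mathcal T_f$ is the only member of $\mathcal T_f$ extending $v[t(v)]$. So a dense subset has no closed member.

Now let $v\in\mathcal T_f$ be open and $s=s(v)$. Suppose $v'\in\mathcal T_f$ differs from $v$ but agrees with it up to $\max(s,h_{f(0)}(s))$. Since $M$ makes no mind change after $s$, the first difference is a closing at some time $t>h_{f(0)}(s)$. Rule (a) never applies again, so $v'$ is closed. Thus a dense subset has no open member either.

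Let $f$ be the base of $g$, and choose $n\ge m$ such that $M(f[n])$ is a program for $f$. The members of $S$ extending $g[n]$ form a dense set, so one of them has a base $f'\ne f$. As $f'=_nf$ and $M$ identifies $f'$, it changes its mind on $f'$ after time $n$.

*ad (3).* Learn the base with $M$ and the trace as a member of $C_{\rm zero}$. The reduction outputs $f\oplus w$, and translates programs for $f\oplus w$ into programs for its base. The last assertion follows from (1). □

For the rest of this section we choose $H$ so that closed functions have no small indices.

**Lemma 11** *There is an $H$, with all values $h_e(s)$ finite, such that for every $M$ the following holds. If $g=\varphi^i_y\in\mathcal T$, $i\le s(g)$, and $y<2^{s(g)}$, then $g$ is open.*

*Proof.* Let $t(i,y,s)$ be the least $u>s$ such that $\varphi^i_y[u]$ is defined and $\varphi^i_y(u)$ has second component $1$. This is a partial-recursive function. Let $H(e,s,u)$ be one more than the largest value $t(i,y,s)$, with $i\le s$ and $y<2^s$, which is computed within $u$ steps. Here $\max\emptyset=0$.

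If $g$ were closed, then $t(g)=t(i,y,s(g))<h_e(s(g))$ for all $e$, contrary to Lemma 10(1). □

### 4.2 A characterisation

**Theorem 12** *A learnable problem $P$ reduces to an incomplete class iff $P$ is incomplete and $U(P)\in Ex$.*

*Proof. Necessity.* This follows from transitivity and Theorem 8.

*Sufficiency.* Let $M$ learn $U(P)$, and take $H$ from Lemma 11. By Lemma 10(3) it suffices to show that $E(P)$ is incomplete. Suppose instead that a total recursive numbering $\psi$ enumerates a dense class $S\subseteq E(P)$.

Define $\chi_Y\in S$ for all finite sets $Y\subseteq\mathbb N$. Let $\chi_\emptyset=\psi_0$. If $m$ exceeds all elements of $Y$, let $\chi_{Y\cup\{m\}}$ be the first $\psi_j$ found which satisfies the conclusion of Lemma 10(2) for $\chi_Y$ and $m$. That conclusion is an r.e. condition on $j$. So, coding $Y$ by $y=\sum_{m\in Y}2^m$, we obtain a total recursive numbering $\chi=\varphi^i$.

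Consider the non-empty sets $Y$ with $\max Y\ge i$. By Lemma 10(1), $s(\chi_Y)>\max Y$. Hence $i\le s(\chi_Y)$ and $y<2^{s(\chi_Y)}$, so $\chi_Y$ is open. Its last label $d_Y$ is limit-computable from $Y$, and its base $f_Y$ satisfies $(d_Y,f_Y)\in P$.

These bases form a dense class, since $f_{Y\cup\{m\}}=_mf_Y$ and $f_{Y\cup\{m\}}\ne f_Y$ for all $m>\max Y$. By Theorem 4, $P$ is complete, a contradiction. □

Every class has an incomplete decomposition [11, Theorem 28]. So that theorem can be strengthened exactly for the learnable classes.

**Corollary 13** *A class $C\subseteq\mathcal R$ has a decomposition which reduces to an incomplete class iff $C\in Ex$.*

### 4.3 The number of pieces

From now on, traces are formed with the standard learner for $C_{\rm zero}$, which conjectures a canonical program for $f[n]0^\infty$. It changes its mind exactly at the times $u\ge1$ with $f(u)\ne0$. Note that now $\mathcal T\subseteq C_{\rm zero}$.

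**Theorem 14** *For each $k\ge1$ there is a recursive core $E\in Ex$ such that*

(1) *some decomposition of $C_{\rm zero}$ with $k+1$ descriptions and disjoint cores reduces to $E$;*

(2) *no decomposition of $C_{\rm zero}$ with at most $k$ descriptions reduces to $E$.*

*Proof.* Take $H$ from Lemma 11. If $f\oplus w\in C_{\rm zero}$ and the last non-zero value of $w$ is $d+2$, say that $f\oplus w$ *claims* colour $d$ for $f$. We construct a $K'$-recursive colouring $c:C_{\rm zero}\to\{0,\dots,k\}$. Stage $i$ is as follows.

- Choose $\ell_i\ge i$ such that $k(\ell_i+1)\le2^{\ell_i}$ and all functions coloured so far vanish beyond $\ell_i$.
- Using $K'$, determine the claims made by the $k$ functions $\varphi^i_y$ with $k\ell_i\le y<k(\ell_i+1)$.
- Give each uncoloured function occurring in these claims a colour not claimed for it. There are at most $k$ claims, so this is possible.
- Give the $i$-th member of $C_{\rm zero}$ colour $0$ if it is still uncoloured.

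Let $P=\{(c(f),f)\mid f\in C_{\rm zero}\}$ and $E=E(P)$.

*ad (1).* The colour classes and $E$ are subclasses of $C_{\rm zero}$ which are r.e. in $K'$. Every such subclass is a recursive core. Indeed, write membership of $f$ as $\exists y\forall z\exists v\,R(f,y,z,v)$ with $R$ recursive. For each pair $(f,y)$, list the function which on input $z$ returns $f(z)$ once a suitable $v$ is found.

Descriptions of the colour classes now form a decomposition which reduces to $P$ by a finite table, and hence to $E$.

*ad (2).* Suppose a decomposition $\{d_0,\dots,d_{k-1}\}$ reduces to $E$, where repetitions are allowed. The set of all images is dense. To see this, let $g=\theta(\sigma d^\infty,a)$ be an image, and let $g[n]\subseteq\theta(\sigma d^m,a)$. Choose $a'\ne a$ in $C_{\rm zero}$ with the same first $|\sigma|+m$ values, and $j$ with $a'\in\mathcal R_{d_j}$. Then $\theta(\sigma d^md_j^\infty,a')$ extends $g[n]$ and differs from $g$.

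By Lemma 10(2), for each $\ell$ we can therefore find by search a segment $\sigma_\ell$ and a function $a_\ell\in C_{\rm zero}$ such that the first component of $\theta(\sigma_\ell,a_\ell)$ has a non-zero value beyond $\ell$. Choose $i$ with
$$\varphi^i_{k\ell+j}=\theta(\sigma_\ell d_j^\infty,a_\ell)\qquad(\ell\in\mathbb N,\ j<k).$$
Some of these functions may be partial.

Let $\ell=\ell_i$, and choose $j$ with $a_\ell\in\mathcal R_{d_j}$. Then $g=\varphi^i_{k\ell+j}$ belongs to $E$, and its base $f$ has a non-zero value beyond $\ell$. So $f$ was uncoloured before stage $i$, and $s(g)>\ell$. By Lemma 11, $g$ is open. By Lemma 10(3) it claims the colour $c(f)$, which stage $i$ has excluded. □

## 5 Replacing descriptions by oracles

### 5.1 The three thresholds

A total function $F$ *escapes* $h$ if $F(n)\ge h(n)$ for infinitely many $n$.

**Definition 15** An oracle $A$

- has *hyperimmune degree* if some $A$-recursive function escapes all recursive functions;
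- has the *escape property* [3] if each total $K$-recursive function is escaped by some $A$-recursive function;
- has the *uniform escape property* (cf. [6]) if there is a partial $A$-recursive $F$ such that, whenever $\Phi^K_e$ is total, $F(e,\cdot)$ is total and escapes $\Phi^K_e$.

**Theorem 16** *For an arbitrary oracle $A$, consider the implication*
$$C\trianglelefteq E\ \Longrightarrow\ C\preceq^AE.\tag{$*$}$$

(1) *It holds for all $C\in Ex$ and all $E$ learnable with a bounded number of mind changes iff $A$ has hyperimmune degree.*

(2) *It holds for all r.e. classes $C$ and all $E\in Ex$ iff $A$ has the escape property.*

(3) *It holds for all $C,E\in Ex$ iff $A$ has the uniform escape property.*

*The condition in (1) is already necessary for two mind changes, and the condition in (2) is already necessary for $C=C_{\rm zero}$.*

Both sides of $(*)$ depend only on the *Ex*-degree of $C$, since descriptions can be pulled back along an *Ex*-reduction. So the escape property is also the exact condition for any one fixed complete class $C$.

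### 5.2 Sufficiency

Let $P\preceq E$ via $\Theta,\Xi$, where $U(P)=C$. It suffices to compute an image of $f$ from $A$ and $f\in C$, since the operator $\Xi$ can be retained.

Let $\sigma^+$ be the least proper extension $\rho$ of $\sigma$ with $|\theta(\rho,f)|>|\sigma|$. It exists and can be found by search. We use a non-decreasing sequence $(r_n)_n$, computed from $f$ and $A$, and start with the empty segment $\sigma_0$. At stage $n$ we select a *target* $\rho_n\supseteq\sigma_n^+$ and put
$$\sigma_{n+1}=\begin{cases}\rho_n&\text{if }\rho_n\le n+1,\\ \sigma_n&\text{otherwise.}\end{cases}$$
Thus $\sigma_n\le n$. Under both selection rules below, the targets stay bounded as long as $\sigma_n$ is unchanged. Hence infinitely many targets are adopted, and the output $g=\bigcup_n\theta(\sigma_n,f)$ is total. It remains to ensure that $g$ is an image.

*ad (2) and (3).* If $E$ is complete, there is nothing to prove. Otherwise, by Lemma 7, each $\sigma^+$ has a least extension $\lambda(\sigma)$ locking $f$. Let $\rho_n$ be the least extension of $\sigma_n^+$ not refuted at $r_n$. Then $\rho_n\le\lambda(\sigma_n)$.

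Let $b_f(n)$ be the least $r$ such that, for all $\sigma\le n$, all extensions of $\sigma^+$ smaller than $\lambda(\sigma)$ are refuted at $r$. Suppose $r_n\ge b_f(n)$ for some $n$. From stage $n$ on, the target is $\lambda(\sigma_n)$ until it is adopted. Since this segment locks $f$, the output $g$ is an image.

Given a program for $f$, the oracle $K$ decides which segments lock $f$. So there is a recursive $q$ with $\Phi^K_{q(p)}=b_f$ whenever $\tau_p=f\in C$.

For (2), let the total recursive numbering $\psi$ enumerate $C$. The function $b(n)=\max_{i\le n}b_{\psi_i}(n)$ is $K$-recursive. Take for $(r_n)_n$ the running maximum of an $A$-recursive function escaping $b$. Then $(r_n)_n$ escapes $b_f$ for every $f\in C$.

For (3), let $L$ learn $C$ and let $F$ witness uniform escape. At stage $n$, search for $v\ge n$ such that $F(q(L(f[v])),n)$ converges within $v$ steps. Let $r_n$ be the maximum of the values so obtained up to stage $n$. If $p$ is the final hypothesis of $L$ on $f$, then $F(q(p),\cdot)$ is total, so every search ends. Moreover, $r_n\ge F(q(p),n)$ for almost all $n$. Thus $(r_n)_n$ escapes $b_f$.

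*ad (1).* Let $(r_n)_n$ be $A$-recursive and escape all recursive functions. Let $N$ learn $E$ with boundedly many mind changes, and let $\mu(\sigma)$ count its mind changes along $\theta(\sigma,f)$. Since this segment extends to an image, $\mu$ is bounded.

Let $\rho_n$ be the least $\rho\supseteq\sigma_n^+$ with $\rho\le r_n$ and $\mu(\rho)>\mu(\sigma_n)$. If there is none, let $\rho_n=\sigma_n^+$. While $\sigma_n$ is unchanged, the target takes at most two values.

Choose $k$ such that $\theta(\sigma_k,f)$ is non-empty and $\mu(\sigma_n)=\mu(\sigma_k)$ for all $n\ge k$. Let $p=N(\theta(\sigma_k,f))$.

Suppose that, for some $n_0\ge k$, every extension of $\sigma_{n_0}$ has an extension $\rho$ with $\mu(\rho)>\mu(\sigma_k)$. For each $\sigma\supseteq\sigma_{n_0}$ take the least such $\rho\supseteq\sigma^+$, and let $b(n)$ be the maximum of these segments over $\sigma\le n$. As $f$ is recursive, so is $b$. Hence $r_n\ge b(n)$ for some $n\ge n_0$. At that stage a target increasing $\mu$ is selected, and it is kept until adopted. This contradicts the choice of $k$.

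So each $\sigma_n$ with $n\ge k$ has an extension $\rho$ on all of whose extensions $\mu$ equals $\mu(\sigma_k)$. For $(d,f)\in P$, the learner $N$ converges to $p$ on the image $\theta(\rho d^\infty,f)$. This image therefore equals $\tau_p$, and it extends $\theta(\sigma_n,f)$. As $n\ge k$ was arbitrary, $g=\tau_p$ is an image. □

### 5.3 Necessity

A category argument lets us assume that one reduction works for many choices of descriptions.

**Lemma 17** *Let $B$ be countable, and let $V$ be finite and non-empty. For $c\in V^B$ let $C_c,E_c\in Ex$ be such that, for each function $g$, membership of $g$ in either class depends on only finitely many values of $c$. Suppose $C_c\preceq^AE_c$ for all $c$.*

*Then there are an $A$-recursive operator $\Gamma$, a finite $Z\subseteq B$, and $c_0:Z\to V$ such that $\Gamma$ maps $C_c$ injectively into $E_c$ for all $c\supseteq c_0$.*

*Proof.* Fix $\Gamma$. If it fails to map $C_c$ injectively into $E_c$, then one or two members of $C_c$ witness this, and hence so do finitely many values of $c$. So the set of $c$ for which $\Gamma$ succeeds is closed in $V^B$. Countably many such sets cover $V^B$. By Baire's theorem, one of them has non-empty interior. □

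*ad (2) and (3).* For (2), assume $(*)$ for $C=C_{\rm zero}$, and let $h$ be total and $K$-recursive. Let $H(e,s,u)$ be the maximum of the first $u+1$ values of a recursive approximation to $h(s)$. Then $h_e$ is finite-valued, independent of $e$, and at least $h$. Put $B=C_{\rm zero}$ and $V=\{0,1\}$, and call every $e$ *relevant*.

For (3), assume $(*)$ for all $C,E\in Ex$, and call $e$ *relevant* if $\Phi^K_e$ is total. Let $H(e,s,u)$ be the maximum of those stage approximations $\Phi^{K_v}_{e,v}(s)$, $v\le u$, which are defined. For relevant $e$ the approximations converge, so $h_e$ is finite-valued and at least $\Phi^K_e$. Put $B=\{f\in C_{\rm zero}\mid f(0)\text{ is relevant}\}$ and $V=\{0,1,\bot\}$.

In both cases all members of $B$ are regular. Define
$$P_c=\{(c(f),f)\mid f\in B,\ c(f)\ne\bot\},\qquad C_c=U(P_c),\qquad E_c=E(P_c).$$
Then $C_c\trianglelefteq E_c$ by Lemma 10(3), so $C_c\preceq^AE_c$. Membership of $g$ in $E_c$ depends only on the value of $c$ at the base of $g$. Take $\Gamma$ and $Z$ from Lemma 17. In particular, $\Gamma$ maps $B\setminus Z$ injectively into $\mathcal T$.

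Suppose $f\in B\setminus Z$ and the base $f'$ of $\Gamma(f)$ is outside $Z$. Then $\Gamma(f)$ belongs to $E_c$ both for some $c$ with $c(f')=0$ and for some $c$ with $c(f')=1$. By Lemma 10(3), it is closed. In case (3) we also have $f'=f$, since otherwise we could choose $c(f)=0$ and $c(f')=\bot$.

Choose $m_0$ such that all members of $Z$ vanish beyond $m_0$. The classes
$$B_e=\{f\in C_{\rm zero}\setminus Z\mid f(0)=e\}$$
are dense and uniformly r.e. For relevant $e$, the class $\Gamma(B_e)$ is dense as well, because $\Gamma$ is continuous and injective on $B_e$.

Given $e$ and $m\ge m_0$, search with oracle $A$ for an $f\in B_e$ such that the base of $\Gamma(f)$ has a non-zero value beyond $m$. Put $g_{e,m}=\Gamma(f)$. For relevant $e$ the search succeeds by Lemma 10(2), and the base of $g_{e,m}$ is outside $Z$. So $g_{e,m}$ is closed, and in case (3) its base starts with $e$. In both cases Lemma 10(1) gives
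$$s(g_{e,m})>m\qquad\text{and}\qquad t(g_{e,m})\ge h_e(s(g_{e,m})).$$

For $m_0\le m\le s$, find the least $u\ge s$ such that the last non-zero value of the trace of $g_{e,m}$ up to time $u$ is $1$. Let $F(e,s)$ be the maximum of these numbers $u$.

The function $F$ is partial $A$-recursive. For relevant $e$, the function $F(e,\cdot)$ is total, since all $g_{e,m}$ are closed. At $s=s(g_{e,m})$ we have $F(e,s)\ge t(g_{e,m})\ge h_e(s)$, and these arguments are unbounded. Thus $F(e,\cdot)$ escapes $h_e$. This gives the escape property in case (2) and the uniform escape property in case (3).

*ad (1).* Let $W_e$ consist of the functions $0^t\,(\tau_e(t)+1)\,0^\infty$ for all $t$ such that $\tau_e[t]$ is defined, together with $0^\infty$ if $\tau_e$ is not total. Every member of $W_e$ is isolated in $W_e$.

Put $a_e=e0^\infty$, $a_{e,x}=e0^x10^\infty$, and $B=\{a_{e,x}\mid e,x\in\mathbb N\}$. For $c\in\{0,\bot\}^B$ let
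$$C_c=\{a_e\mid e\in\mathbb N\}\cup c^{-1}(0),\qquad E_c=\{f\oplus w\mid f\in C_c,\ w\in W_{f(0)}\}.$$
The standard learner identifies $E_c$ with at most two mind changes.

To see that $C_c\trianglelefteq E_c$, pair $f$ with $1$ if $\tau_{f(0)}$ is total, and with $0$ otherwise. Given a name $(\delta,f)$ with $f(0)=e$, generate $w$ in steps. At step $u$, with $0^t$ written so far, do the following.

- If $\delta(u)\ne1$, write another $0$.
- If $\delta(u)=1$ and $\tau_e[t]$ is computed within $u$ steps, write $\tau_e(t)+1$ and from then on only zeros.
- Otherwise write nothing.

For either correct limit of $\delta$ this produces a member of $W_e$. So outputting $f\oplus w$ gives a reduction.

Now assume $(*)$ for these classes, and take $\Gamma$ and $Z$ from Lemma 17. Choose $e_0$ greater than $f(0)$ for all $f\in Z$, and let $e\ge e_0$. Write $\Gamma(a_e)=f\oplus w_e$. We claim that $f=a_e$.

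The functions $\Gamma(a_{e,x})$ converge to $\Gamma(a_e)$ and differ from it. Hence their bases $f_x$ converge to $f$. Since $w_e$ is isolated in $W_{f(0)}$, we have $f_x\ne f$ for large $x$.

Choose $c\supseteq c_0$ with value $0$ at $a_{e,x}$ and value $\bot$ elsewhere outside $Z$. This shows that $f_x$ equals $a_{e,x}$ or lies in $Z\cup\{a_i\mid i\in\mathbb N\}$. The latter set has only finitely many members starting with $f(0)$, so it contains $f_x$ for only finitely many $x$. Thus $f_x=a_{e,x}$ for large $x$, and $f=a_e$.

Consequently $w_e\in W_e$, and $w_e(t)$ is an $A$-recursive function of $e\ge e_0$ and $t$. Suppose $A$ does not have hyperimmune degree. Then there is a total recursive $b$ with $w_e(t)\le b(e,t)$ for all these arguments. The recursion theorem gives $e\ge e_0$ with $\tau_e(t)=b(e,t)$ for all $t$. But then every member of $W_e$ takes the value $b(e,t)+1$ at some $t$, a contradiction. This completes the proof of Theorem 16. □

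### 5.4 Oracles below the halting problem

For $A\le_TK$ the three conditions are familiar. Recall that such an $A$ is *low$_2$* if $A''\equiv_TK'$, and *high* if $A'\equiv_TK'$.

**Corollary 18** *Let $A\le_TK$. Then $(*)$ holds throughout setting (1) of Theorem 16 iff $A$ is non-recursive, throughout setting (2) iff $A$ is not low$_2$, and throughout setting (3) iff $A$ is high.*

*Proof.* Below $K$, the hyperimmune degrees are exactly the non-recursive ones [10]. The escape property is equivalent there to being non-low$_2$, by Martin's domination theorem, see [3, Section 3.1]. The third equivalence is Harris' characterisation of lowness [6], relativised to $A$. We include a proof.

Put $\mathrm{Tot}^X=\{e\mid\Phi^X_e\text{ is total}\}$. This set is $\Pi^0_2(X)$-complete, so by the jump theorem $A$ is high iff $\mathrm{Tot}^K\le_m\mathrm{Tot}^A$.

*Necessity.* Let $F$ witness uniform escape. It is partial $K$-recursive. By the recursion theorem, compute from $x$ an index $e$ for the following $K$-computation. On input $n$, run $F(e,n)$ and $\Phi^K_x[n]$ in parallel. Return $F(e,n)+1$ if the former finishes first, and $0$ if the latter does.

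If $\Phi^K_x$ is total, so is $\Phi^K_e$, and hence so is $F(e,\cdot)$. If $\Phi^K_x$ is not total, then neither is $F(e,\cdot)$. Otherwise $\Phi^K_e$ would be total and exceed $F(e,\cdot)$ almost everywhere. Thus $\mathrm{Tot}^K\le_m\mathrm{Tot}^A$.

*Sufficiency.* Let $T_i(n)\le\infty$ be the time needed to compute $\Phi^A_i[n]$. Let $S(i,e)$ say that, for infinitely many $n$, the value $\Phi^K_e(n)$ is defined and at most $T_i(n)$. This is a $\Pi^0_2(K)$ predicate.

If $A$ is high, the recursion theorem yields a recursive $i(e)$ such that $\Phi^A_{i(e)}$ is total iff $S(i(e),e)$. Let $\Phi^K_e$ be total. If $\Phi^A_{i(e)}$ were not total, then $S(i(e),e)$ would hold, which is impossible. So it is total, and $S(i(e),e)$ holds. Hence $F(e,n)=T_{i(e)}(n)$ witnesses uniform escape. □

## 6 Strong uniform learning

In the model *resUniEx* of [11], the learner given $d$ must converge to a $\varphi^d$-program. In a *resUniEx*-reduction [11, Definition 15], $\Theta$ maps each name of a pair $(d,f)$ to a name of a pair $(d',g)$, as before. The operator $\Xi$ receives $d'$ followed by a sequence converging to a $\varphi^{d'}$-program for $g$. Its output must converge to a $\varphi^d$-program for $f$.

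Since $\Xi$ need not recover $d$, our lower bounds have no counterpart here.

**Proposition 19** *Every class has a decomposition in resUniEx which is resUniEx-reducible to every set in resUniEx with non-empty union. Moreover, resUniEx-reducibility is not transitive.*

*Proof.* Describe each member $f$ by a numbering which has $f$ at index $0$ and is empty elsewhere. Let $\Theta$ output a fixed name in the target problem, and let $\Xi$ output $0^\infty$.

For the second assertion fix $r\in\mathcal R$. Let $e$ be recursive such that $\varphi^{e(i)}$ has $r$ at index $i$ and is empty elsewhere. Let $e'$ be one-one and recursive such that $\varphi^{e'(\alpha)}$ has $\alpha0^\infty$ at index $0$ and is empty elsewhere. The sets $D_1=\operatorname{range}(e)$, $D_2=\operatorname{range}(e')$, and $D_3=\{e(0)\}$ belong to *resUniEx*. As above, $D_2$ reduces to $D_3$.

Given $\delta$ converging to $e(i)$, put $g(n)=\delta(n)+1$ if $n=0$ or $\delta(n)\ne\delta(n-1)$, and $g(n)=0$ otherwise. Output $g$ with the descriptions $e'(\alpha_n)$, where $\alpha_n$ is $g[n]$ without its trailing zeros. From the final description one can compute $e(i)$, and hence $i$. So $D_1$ reduces to $D_2$.

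However, in a reduction of $D_1$ to $D_3$, the single sequence $\Xi(e(0)0^\infty)$ would have to converge to every $i$. □

This corrects the transitivity claim following Definition 15 in [11]. We have used only the *UniEx* assertions of that paper.

## 7 Summary

We have measured the benefit of a decomposition by the classes to which it is *UniEx*-reducible. A decomposition lies below an incomplete class exactly if it is incomplete and its union is learnable (Theorem 12). So, where descriptions are indispensable for learning, every learnable class above the uniform problem is complete.

For learnable classes, decomposition can permit new reductions, and for $C_{\rm zero}$ the gain grows strictly with the number of pieces (Theorem 14). Theorem 16 bounds this gain exactly in terms of oracles. In particular, if any decomposition of a complete class reduces to a learnable class $E$, then every learnable class reduces to $E$ relative to every non-low$_2$ oracle below $K$. For each low$_2$ oracle below $K$ this fails for some $E$.
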